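\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

\title{A Short Proof that Attractivity Implies Lyapunov Stability\\
for Multidimensional Fornasini--Marchesini Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bourget and McMillen proved that a linear Fornasini--Marchesini system with
constant matrix coefficients, in any number of directions, is Lyapunov stable
whenever all its solutions with bounded boundary data tend to zero in the sense
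of Pringsheim. We give an elementary, self-contained proof in two steps. A
gliding-hump argument produces a finite cube on which the map from the boundary
values to the far corner is a strict contraction. Translating this cube then
bounds the solution everywhere. The proof needs no spectral criterion, Baire
category, word sums, or induction on the number of directions, and it uses
convergence only along the main diagonal. It also gives exponential interior
decay, and the same implication for Roesser systems with bounded boundary data
and Pringsheim convergence.
\end{abstract}

\section{Introduction}
If every solution of a difference equation $x_k=Ax_{k-1}$ in $\C^n$ tends to
zero, then $\norm{A^N}<1$ for some $N$, and stability follows by advancing $N$
steps at a time. The purpose of this note is to carry that argument over to
recurrences with several indices, whose data form an infinite array on the
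boundary of an orthant.

The recurrences in question are those of Fornasini and Marchesini (FM)
\cite{FM}. We admit all bounded boundary data, and attractivity refers to
Pringsheim convergence, that is, to the limit in which the smallest index tends
to infinity. Bourget and McMillen asked in \cite{BMspectral} whether, under
these conventions,
\begin{equation}\label{eq:aim}
 \text{attractivity}\quad\Longrightarrow\quad\text{Lyapunov stability}.
\end{equation}
They proved this for two directions in \cite[Theorem~3.4]{BM2D} and for any
number $m$ of directions in \cite[Theorem~2]{BM}. These are the two proofs known
to us. Both use Baire's theorem to bound the solution where all indices are
large, and both need a second argument for the remaining slabs along the
boundary. For general $m$, that argument is an induction on $m$ which calls on
the spectral criterion of \cite{BMspectral}. An earlier two-dimensional theorem
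of Bachelier, David, Yeganefar and Yeganefar, described in \cite{BM}, concerns
different conventions: the data vanish at infinity and the sum of the indices
diverges.

We prove \eqref{eq:aim} for all $m\ge1$ and arbitrary coefficient matrices, with
no separate treatment of the slabs. Attractivity makes one finite cube
contracting (Lemma~\ref{lem:hump}). After extension by zero to $\Z^m$, a
solution satisfies the recurrence \emph{everywhere} up to a bounded error. The
cube can then be placed anywhere, even across the boundary, and it bounds the
solution at every point (Lemma~\ref{lem:cube}).

Both tools have classical origins. Lemma~\ref{lem:hump} is a case of Schur's
theorem that weakly null sequences in $\ell^1$ are norm null \cite{Schur}, and
we include the usual gliding-hump proof. Boundary data are also built
recursively in \cite[Lemma~3.2]{BM2D} and \cite[Lemma~2]{BM}, there in order to
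pass to subsystems. Deducing global estimates from a contraction on one finite
box is familiar from statistical mechanics; see, for example, Simon
\cite{Simon}. Our contribution is to combine these tools with the extension by
zero.

\section{Model and notation}\label{sec:model}
We adopt the setting of \cite{BM}. Write $\N=\{1,2,\ldots\}$ and
$\N_0=\N\cup\{0\}$. Let $e_1,\ldots,e_m$ be the unit vectors of $\Z^m$, let
$\one=(1,\ldots,1)$, and put $\abs\alpha=\sum_k\alpha_k$. Fix a norm on $\C^n$,
and give matrices the induced norm. For $A_1,\ldots,A_m\in M_n(\C)$, the FM
system is
\begin{equation}\label{eq:FM}
 x_\alpha=\sum_{k=1}^mA_kx_{\alpha-e_k},\qquad\alpha\in\N^m.
\end{equation}
Let $\mathcal H_m$ be the set of points of $\N_0^m$ with exactly one zero
coordinate, and let $X_m=\ell^\infty(\mathcal H_m;\C^n)$. By recursion on
$\abs\alpha$, every $\xi\in X_m$ extends to exactly one solution $x$ with
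$x=\xi$ on $\mathcal H_m$.

\begin{defn}\label{def:stab}
We call \eqref{eq:FM} \emph{attractive} if, for each $\xi\in X_m$, we have
$x_\alpha\to0$ as $\min_k\alpha_k\to\infty$. We call it \emph{Lyapunov stable}
if $\norm{x_\alpha}\le C\norm\xi_\infty$ for all $\alpha\in\N^m$ and
$\xi\in X_m$, with one constant $C$. A system with both properties is
\emph{asymptotically stable}.
\end{defn}

For $N\in\N$, define the cube, its incoming boundary, and the corner map by
\[
 Q_N=\{1,\ldots,N\}^m,\qquad
 B_N=\mathcal H_m\cap\{0,\ldots,N\}^m,\qquad
 T_N\xi=x_{N\one}.
\]
If $\beta\in Q_N$, then each $\beta-e_k$ lies in $Q_N\cup B_N$. Hence $T_N\xi$
depends only on the values of $\xi$ on the finite set $B_N$, and
$T_N:X_m\to\C^n$ is a bounded linear operator. We also set
\begin{equation}\label{eq:constants}
 a=\sum_{k=1}^m\norm{A_k},\qquad K_N=1+a+\cdots+a^{m(N-1)}.
\end{equation}

\section{Attractivity and contraction on a cube}\label{sec:cube}

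\begin{lem}[Gliding hump]\label{lem:hump}
If $T_N\xi\to0$ for every $\xi\in X_m$, then $\norm{T_N}\to0$.
\end{lem}

\begin{proof}
Suppose that $\norm{T_N}>3\varepsilon$ for some $\varepsilon>0$ and infinitely
many $N$. We choose $N_1<N_2<\cdots$ and define a datum $\xi$, bounded by $1$,
on the sets $B_{N_s}$ in turn.

At step $s$, let $F$ be the finite set on which $\xi$ is already defined (empty
if $s=1$). The data supported in $F$ form a finite-dimensional space, so the
restrictions of $T_N$ to this space tend to zero in norm. Choose $N_s$, larger
than the earlier indices, so that this restriction has norm at most
$\varepsilon$ and $\norm{T_{N_s}}>3\varepsilon$. Take $\eta\in X_m$ with
$\norm\eta_\infty\le1$ and $\norm{T_{N_s}\eta}>3\varepsilon$, and put $\xi=\eta$
on $B_{N_s}\setminus F$.

The sets $B_{N_s}$ exhaust $\mathcal H_m$, so this defines $\xi\in X_m$. With
$F$ and $\eta$ as in step $s$, the restriction of $\xi-\eta$ to $B_{N_s}$ is
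supported in $F$ and bounded by $2$. Thus
$\norm{T_{N_s}\xi}>3\varepsilon-2\varepsilon=\varepsilon$ for every $s$, contrary
to the hypothesis.
\end{proof}

\begin{lem}[Bound from one cube]\label{lem:cube}
Suppose that $\theta:=\norm{T_N}<1$ for some $N$. Let $y:\Z^m\to\C^n$ vanish
outside $\N^m$ and satisfy
\begin{equation}\label{eq:error}
 \Bigl\lVert y_\alpha-\sum_{k=1}^mA_ky_{\alpha-e_k}\Bigr\rVert\le\delta
\end{equation}
for all $\alpha\in\N^m$. Then $\norm{y_\alpha}\le K_N\delta/(1-\theta)$ for all
$\alpha$.
\end{lem}

\begin{proof}
Inequality \eqref{eq:error} holds on all of $\Z^m$, because for
$\alpha\notin\N^m$ every term on its left side is zero. Fix $\alpha\in\N^m$ and
put $\gamma=\alpha-N\one\in\Z^m$. Let $u$ be the solution of \eqref{eq:FM} with
boundary values $y_{\gamma+\beta}$ at the points $\beta\in B_N$, and zero on the
rest of $\mathcal H_m$. The difference $w_\beta=y_{\gamma+\beta}-u_\beta$
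vanishes on $B_N$ and satisfies
\[
 \norm{w_\beta}\le\delta+a\max_k\norm{w_{\beta-e_k}}\qquad(\beta\in Q_N).
\]
By induction on $\abs\beta$, we get
$\norm{w_\beta}\le\delta(1+a+\cdots+a^{\abs\beta-m})$ on $Q_N$. Since
$y_\alpha=w_{N\one}+u_{N\one}$, it follows that
\begin{equation}\label{eq:key}
 \norm{y_\alpha}\le K_N\delta+\theta\max_{\beta\in B_N}\norm{y_{\gamma+\beta}}.
\end{equation}
Each point $\gamma+\beta$ here either lies outside $\N^m$, where $y=0$, or lies
in $\N^m$ and has $\abs{\gamma+\beta}<\abs\alpha$. The number
$M=K_N\delta/(1-\theta)$ satisfies $K_N\delta+\theta M=M$, so \eqref{eq:key}
gives $\norm{y_\alpha}\le M$ by induction on $\abs\alpha$.
\end{proof}

\section{Main result}\label{sec:main}

\begin{theo}\label{thm:main}
Let $m\ge1$ and $A_1,\ldots,A_m\in M_n(\C)$. If \eqref{eq:FM} is attractive, then
it is Lyapunov stable. It suffices to assume that $x_{N\one}\to0$ as
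$N\to\infty$ for every $\xi\in X_m$.
\end{theo}

\begin{proof}
By Lemma~\ref{lem:hump}, $\theta=\norm{T_N}<1$ for some $N$. Given $\xi\in X_m$,
let $y=x$ on $\N^m$ and $y=0$ elsewhere. For $\alpha\in\N^m$,
\[
 y_\alpha-\sum_{k=1}^mA_ky_{\alpha-e_k}
 =\sum_{k:\,\alpha_k=1}A_k\xi_{\alpha-e_k},
\]
so \eqref{eq:error} holds with $\delta=a\norm\xi_\infty$. Lemma~\ref{lem:cube}
gives
\begin{equation}\label{eq:bound}
 \norm{x_\alpha}\le\frac{aK_N}{1-\theta}\,\norm\xi_\infty
 \qquad(\alpha\in\N^m).\qedhere
\end{equation}
\end{proof}

The same cube yields the exponential estimate of \cite[Corollary~3]{BM}, which
is obtained there from the spectral criterion.

\begin{cor}[Equivalent conditions]\label{cor:equiv}
For the system \eqref{eq:FM}, the following are equivalent:
\begin{enumerate}
\item[(a)] it is asymptotically stable;
\item[(b)] it is attractive;
\item[(c)] $x_{N\one}\to0$ for every $\xi\in X_m$;
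\item[(d)] $\norm{T_N}<1$ for some $N$;
\item[(e)] there are $C>0$ and $q\in(0,1)$ such that
$\norm{x_\alpha}\le Cq^{\min_k\alpha_k}\norm\xi_\infty$ for all $\alpha\in\N^m$
and $\xi\in X_m$.
\end{enumerate}
\end{cor}

\begin{proof}
The implications (e)$\Rightarrow$(a)$\Rightarrow$(b)$\Rightarrow$(c) are
immediate, and (c)$\Rightarrow$(d) follows from Lemma~\ref{lem:hump}. Assume
(d), and choose $q\in(0,1)$ with $\norm{T_N}\le q^N$. For $j\ge0$, put
\[
 M_j=\sup\{\norm{x_\alpha}:\min_k\alpha_k>jN\}.
\]
The proof of \eqref{eq:bound} used only (d), so $M_0\le C_0\norm\xi_\infty$ with
$C_0>0$ independent of $\xi$. If $\min_k\alpha_k>(j+1)N$, then
$\beta\mapsto x_{\alpha-N\one+\beta}$ is a solution whose boundary data are
bounded by $M_j$, and its value at $N\one$ is $x_\alpha$. Hence
$M_{j+1}\le q^NM_j$. For any $\alpha\in\N^m$, choose $j\ge0$ with
$jN<\min_k\alpha_k\le(j+1)N$. Then $\norm{x_\alpha}\le q^{jN}M_0$, which gives
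(e) with $C=C_0q^{-N}$.
\end{proof}

The conclusion of \cite{BM} proposes extending \eqref{eq:aim} to Roesser systems
\cite{Roesser}. Our two lemmas cover the standard Roesser model. Let
$\C^n=E_1\oplus\cdots\oplus E_m$, with associated projections $P_k$, and let
$A\in M_n(\C)$. With indices starting at $1$, the model is
\begin{equation}\label{eq:Roesser}
 P_kr_{\alpha+e_k}=P_kAr_\alpha\qquad(\alpha\in\N^m,\ 1\le k\le m),
\end{equation}
and the boundary data are $P_kr_\alpha=\varphi^k_\alpha\in E_k$ for
$\alpha_k=1$. Define attractivity and Lyapunov stability as in
Definition~\ref{def:stab}, for all data with
$\norm\varphi_\infty=\sup_{k,\alpha}\norm{\varphi^k_\alpha}<\infty$.

\begin{cor}[Roesser systems]\label{cor:Roesser}
If \eqref{eq:Roesser} is attractive, in the sense of Pringsheim and for all
bounded boundary data, then it is Lyapunov stable.
\end{cor}

\begin{proof}
Put $A_k=P_kA$. The system and its boundary conditions are together equivalent
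to
\begin{equation}\label{eq:RoesserFM}
 r_\alpha=\sum_{k:\,\alpha_k>1}A_kr_{\alpha-e_k}
         +\sum_{k:\,\alpha_k=1}\varphi^k_\alpha\qquad(\alpha\in\N^m).
\end{equation}
The FM solution with data $\xi\in X_m$ satisfies \eqref{eq:RoesserFM} with the
bounded data $\varphi^k_\alpha=A_k\xi_{\alpha-e_k}\in E_k$. So the FM system is
attractive, and Lemma~\ref{lem:hump} gives an $N$ with $\norm{T_N}<1$. By
\eqref{eq:RoesserFM}, any Roesser solution, extended by zero, satisfies
\eqref{eq:error} with $\delta=m\norm\varphi_\infty$. Apply
Lemma~\ref{lem:cube}.
\end{proof}

\section{Comparison with earlier arguments}\label{sec:comparison}
The proof in \cite{BM} starts from a Baire-category bound which, in our
notation, implies $\sup_N\norm{T_N}<\infty$. A bound by an unspecified constant
cannot be iterated as in \eqref{eq:key}, and the slabs are treated there by
other means. Attractivity is passed to the subsystems with $m-1$ directions.
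The induction hypothesis, the spectral criterion and Cauchy's estimates then
make the word sums of those subsystems summable. Finally, a factorization of
words transfers this information to the slabs. For $m=2$, the proof in
\cite{BM2D} follows the same plan, with the one-dimensional stability criterion
and the negative binomial series supplying summability.

Here, Lemma~\ref{lem:hump} gives a constant smaller than $1$, and the single
inequality \eqref{eq:key} then handles the tail and the slabs together. The
spectral criterion of \cite{BMspectral} is neither used nor reproved.

For data vanishing at infinity and convergence as the sum of the indices
diverges, Lyapunov stability follows from the uniform boundedness principle
\cite[Proposition~2.3]{BMboundary}. A contracting cube need not exist under
those conventions, as the averaging recurrence discussed in
\cite[Example~1]{BM} shows.

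\begin{ex}
Let $m=2$, $n=1$ and $A_1=A_2=\tfrac12$. Averaging does not increase the
supremum norm, and constant arrays are solutions. Hence the system is Lyapunov
stable and $\norm{T_N}=1$ for every $N$. Nevertheless, its solutions decay for
all data vanishing at infinity \cite[Example~1]{BM}. Thus the hypothesis of
Lemma~\ref{lem:hump} cannot be restricted to such data.
\end{ex}

\section{Conclusion}
For FM systems with constant matrix coefficients and bounded boundary data,
Pringsheim attractivity is equivalent to the finite condition that
$\norm{T_N}<1$ for some $N$. This condition gives the theorem of Bourget and
McMillen with the explicit constant in \eqref{eq:bound}. It also gives
exponential interior decay and, under the same conventions, the corresponding
theorem for Roesser systems.

\end{document}
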